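\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm,theorem}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prp}{Proposition}[section]
\theorembodyfont{\rmfamily}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\p}{\bm{p}}
\newcommand{\X}{\bm{X}}
\newcommand{\x}{\bm{x}}
\newcommand{\w}{\bm{w}}
\newcommand{\ze}{\zeta}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1.}\ \ }
\newcommand{\eop}{\hfill$\Box$}

\begin{document}
\title{Exact Minimax Estimation of Negative Multinomial Parameter Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several shrinkage estimators are known to dominate the UMVU estimator of negative multinomial probabilities under the standardized squared error loss.
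We ask which estimator is minimax, and answer the question for every dimension $m$, every shape parameter $r>0$ and every number of populations.
The minimax estimator is unique and admissible, and its form changes at $r=m$, where it is one half of the UMVU estimator.
For $r<m$, it has a closed form and nonconstant risk, and it comes from a prior that fixes the sum of the probabilities.
For $r>m$, it is given by a quadratic recursion and has constant risk, and the least favorable prior has a density on a shrunken simplex.
This prior is constructed by solving the recursion in the complex half-plane.
We also obtain two-sided bounds and a second-order expansion for the minimax risk.
No estimator that dominates the UMVU estimator is minimax.
\end{abstract}

\section{Introduction}
\label{sec:intro}
For independent Poisson means under the standardized squared error loss, the usual estimator is minimax.
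The shrinkage estimators of Clevenson and Zidek (1975), which dominate it, are therefore minimax as well.
Dominance results were later obtained for other count distributions by Hwang (1982), Tsui (1986) and Chou (1991), among others.
For negative multinomial probabilities, Hamura and Kubokawa (2020) constructed empirical and hierarchical Bayes estimators that dominate the UMVU estimator, and Hamura (2022) treated unbalanced samples.

These last two papers do not discuss minimaxity, and in their model it does not follow from dominance, since the risk of the UMVU estimator is far from constant.
It is thus natural to ask how small the maximum risk can be, which estimator attains it, and whether pooling several populations helps.
This paper answers these questions exactly.

We work in the setting of Hamura and Kubokawa (2020).
Let $m,N\in\mathbb N$ and $r>0$, and let $D_m$ be the set of vectors in $(0,1)^m$ whose entries sum to less than one.
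The columns of $\X=(\X_1,\dots,\X_N)$ are independent, with mass functions
\begin{equation}
\frac{\Gamma(r+x_{\cdot,\nu})}{\Gamma(r)\prod_{i=1}^m x_{i,\nu}!}\,p_{0,\nu}^{\,r}\prod_{i=1}^m p_{i,\nu}^{\,x_{i,\nu}},\qquad \x_\nu\in\mathbb N_0^m .
\label{eq:NM}
\end{equation}
Here $\p_\nu=(p_{1,\nu},\dots,p_{m,\nu})'\in D_m$ is unknown, a dot denotes summation over $i=1,\dots,m$, and $p_{0,\nu}=1-p_{\cdot,\nu}$.
For $1\le n\le N$, the loss is
\begin{equation}
L_n(\bm d,\p)=\sum_{\nu=1}^n\sum_{i=1}^m\frac{(d_{i,\nu}-p_{i,\nu})^2}{p_{i,\nu}} .
\label{eq:loss}
\end{equation}
Estimators with the same first $n$ columns are identified, and by strict convexity we may ignore randomized estimators.
The UMVU estimator $\hat{\p}^{\rm U}$ has entries $X_{i,\nu}/(r+X_{\cdot,\nu}-1)$.
In expressions of this kind, a term is zero whenever the count in its numerator is zero.

In Section \ref{sec:small}, we show that for $r\le m$ the minimax estimator has entries
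\[
q\,\frac{X_{i,\nu}}{m+X_{\cdot,\nu}-1},
\]
where $q$ is the root of an explicit equation.
In Section \ref{sec:large}, we treat the harder case $r>m$, which includes inverse binomial sampling with two or more successes.
The minimax estimator then has entries $\rho_{X_{\cdot,\nu}-1}\,\hat p^{\rm U}_{i,\nu}$, where $\rho_z>0$ and
\[
\rho_0^2=\frac rm V,\qquad
\rho_z^2=\frac{z+r}{z+m}\Big\{V+\frac{z}{z+r-1}(2\rho_{z-1}-1)\Big\},\quad z\ge1 .
\]
The constant $V$ is the smallest one for which this recursion can be continued forever, and the risk is identically $nV$.

The classical route to such results, taken by Hodges and Lehmann (1950) for the binomial distribution and by Trybu{\l}a (1958) for the multinomial, is to find a conjugate prior whose Bayes estimator has constant risk.
Olkin and Sobel (1979) solved the multinomial problem under a loss analogous to (\ref{eq:loss}).
For inverse sampling, the minimax results for probabilities that we know of concern $m=1$ and other losses.
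The geometric distribution with weight $1/p_0$ is an exercise in Ferguson (1967), and Mendo (2010) found a minimax estimator for the weight $1/p_0^2$ and $r\ge3$.
Morozov and Syrova (2016) gave a numerical method and a minimax linear estimator under quadratic loss.

We also use the principle that a Bayes estimator with constant risk is minimax, but conjugate priors are of no help here: the least favorable prior keeps $p_{0,\nu}$ away from zero.
We have to start from the constant-risk estimator and prove that some prior produces it.
This is a moment problem for a sequence known only through a nonlinear recursion, and its solution (Propositions \ref{prp:rho} and \ref{prp:ell}) is the main technical contribution.
The last step, in which a product is recognized as a moment sequence through a L\'evy--Khintchine formula, is a known device; see Bertoin and Yor (2001) and Berg and Dur\'an (2004) for related constructions.

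After the two cases have been settled in Sections \ref{sec:small} and \ref{sec:large}, Section \ref{sec:comp} compares the minimax estimator with the UMVU estimator and its improvements.
The Appendix contains the proofs.

\section{Minimax Estimation for $r\le m$}
\label{sec:small}
We begin with two lemmas that hold for all $r>0$.
For a bounded sequence $\rho=(\rho_z)_{z\ge0}$, let
\begin{equation}
\hat{\p}^{(\rho)}=\Big(\rho_{X_{\cdot,\nu}-1}\,\frac{X_{i,\nu}}{r+X_{\cdot,\nu}-1}\Big)_{1\le i\le m,\,1\le\nu\le N}.
\label{eq:class}
\end{equation}
Put $U_z=(z+m)/(z+r)$ and $(r)_z=r(r+1)\cdots(r+z-1)$.
For $0<t<1$, let $E_t$ denote expectation when $Z$ has mass function $(r)_z(1-t)^rt^z/z!$.
This is the law of $X_{\cdot,\nu}$ when $p_{\cdot,\nu}=t$.

\begin{lem}
\label{lem:risk}
The risk of $\hat{\p}^{(\rho)}$ under $L_n$ is $\sum_{\nu=1}^nR_\rho(p_{\cdot,\nu})$, where
\begin{equation}
R_\rho(t)=t+E_t[U_Z\rho_Z^2-2t\rho_Z]
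=E_t\Big[U_Z\rho_Z^2-\frac{Z}{Z+r-1}(2\rho_{Z-1}-1)\Big].
\label{eq:risk}
\end{equation}
\end{lem}

Let $\Lambda$ be a probability measure on $(0,\beta]$ for some $\beta<1$.
We write $\Pi_\Lambda$ for the proper prior under which $\p_1,\dots,\p_N$ are independent copies of $t\w$.
Here $t$ has law proportional to $(1-t)^{-r}\Lambda(dt)$, and $\w$ is independent of $t$ and uniform on $\{\w\in(0,1]^m:\sum_iw_i=1\}$.

\begin{lem}
\label{lem:crit}
Suppose that
\begin{equation}
\int t^z\,\Lambda(dt)=\prod_{j=0}^{z-1}U_j\rho_j\qquad\text{for all }z\in\mathbb N,
\label{eq:moment}
\end{equation}
and that $R_\rho\le V$ on $(0,1)$, with equality $\Lambda$-almost everywhere.
\begin{enumerate}
\item[(i)] For every $n=1,\dots,N$, the minimax risk under $L_n$ is $nV$, and $\hat{\p}^{(\rho)}$ is the only minimax estimator. In particular, it is admissible.
\item[(ii)] If $m\ge2$ or $\int t^{-1}\Lambda(dt)=\infty$, then $\hat{\p}^{(\rho)}$ is Bayes with respect to $\Pi_\Lambda$, and $\Pi_\Lambda$ is least favorable.
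\item[(iii)] When $n=N$, no prior other than $\Pi_\Lambda$ can be least favorable.
\end{enumerate}
\end{lem}

For $r\le m$, a point mass $\Lambda$ suffices. Define
\begin{equation}
W(t)=\frac rm\sum_{j=0}^\infty\frac{(m-r)_j}{(m+1)_j}\,t^j,\qquad 0\le t<1 .
\label{eq:W}
\end{equation}

\begin{thm}
\label{thm:small}
Assume $r\le m$.
The equation $2qW(q)+q^2W'(q)=1$ has exactly one root $q\in(0,1)$.
For every $n=1,\dots,N$, the estimator
\[
\hat{\p}^{\rm M}=\Big(q\,\frac{X_{i,\nu}}{m+X_{\cdot,\nu}-1}\Big)_{1\le i\le m,\,1\le\nu\le N}
\]
is admissible and is the only minimax estimator under $L_n$.
The minimax risk is $nV$ with $V=q-q^2W(q)$, and the risk of $\hat{\p}^{\rm M}$ is constant if and only if $r=m$.
If $m\ge2$, the prior under which the $\p_\nu$ are independent and uniform on $\{p_{\cdot,\nu}=q\}$ is least favorable.
\end{thm}

\noindent
When $r=m$, we have $W\equiv1$, so that $\hat{\p}^{\rm M}=\hat{\p}^{\rm U}/2$ and $V=1/4$.
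When $(r,m)=(1,2)$, we have $t^2W(t)=t+(1-t)\log(1-t)$, which gives $q=1-1/e$ and $V=1/e$.
When $r\le m=1$ and $n=N$, there is no least favorable prior, because the only candidate left by Lemma \ref{lem:crit} is a point mass, whose Bayes risk is zero.

\section{Minimax Estimation for $r>m$}
\label{sec:large}
Throughout this section $r>m$, and we write
\[
s=r-m>0,\qquad \mu=m/r\in(0,1).
\]
We construct an estimator with constant risk in Section \ref{subsec:eq}, find its prior in Section \ref{subsec:prior}, and study the minimax risk in Section \ref{subsec:value}.

\subsection{An estimator with constant risk}
\label{subsec:eq}
By Lemma \ref{lem:risk}, a bounded sequence $\rho$ has $R_\rho\equiv C$ if
\begin{equation}
\mu\rho_0^2=C,\qquad U_z\rho_z^2=C+\frac z{z+r-1}(2\rho_{z-1}-1),\quad z\ge1 .
\label{eq:rec}
\end{equation}
To verify (\ref{eq:moment}), we need information away from the integers.
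We therefore look for a solution of the form $\rho_z=\rho(r+z)$, where $\rho(\cdot)$ is holomorphic and
\begin{equation}
2\rho(\ze-1)-1=\frac{\ze-1}{\ze-r}\Big\{\frac{\ze-s}{\ze}\rho(\ze)^2-C\Big\},\qquad C=\mu\rho(r)^2,\qquad\re\ze>0 .
\label{eq:fun}
\end{equation}
The choice of $C$ makes the singularity at $\ze=r$ removable.

\begin{prp}
\label{prp:rho}
Equation (\ref{eq:fun}) has a solution that is holomorphic on $\re\ze>-1$, is real on the real axis, and satisfies $|\rho(\ze)|\le1$ for $\re\ze\ge0$.
With $b=\sqrt C$ and $\beta=1-b$, it has the following properties.
\begin{enumerate}
\item[(i)] $\rho(r)>0$, and hence $0<b<1$.
\item[(ii)] As $|\ze|\to\infty$ in $\re\ze\ge0$,
\[
\rho(\ze)=\beta-\frac\kappa\ze+O(|\ze|^{-2}),\qquad\text{where}\quad\kappa=\frac{s\beta^2-(r-1)(1-2b)}{2b}.
\]
\item[(iii)] $1/2<\{1+\sqrt{(m+1)/(r+1)}\}^{-1}<\rho(r)<\beta$.
\end{enumerate}
\end{prp}

\subsection{The least favorable prior}
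\label{subsec:prior}
Fix a function $\rho$ as in Proposition \ref{prp:rho}.
The next result is the key estimate of the paper.

\begin{prp}
\label{prp:ell}
We have $|2\rho(\ze)-1|<1$ for $\re\ze\ge0$.
Moreover, there is a continuous function $\ell\colon[0,\infty)\to\mathbb R$ such that
\[
\log\frac\beta{\rho(\ze)}=\int_0^\infty e^{-\ze u}\ell(u)\,du\quad(\re\ze>0),\qquad\text{and}\qquad\sup_{u\ge0}|\ell(u)|\le\frac56\,s .
\]
\end{prp}

\noindent
We do not need to know the sign of $\ell$.
Since $(e^{su}-1)/u\ge s$, the bound already shows that
\begin{equation}
g(u)=\frac{e^{-ru}}{1-e^{-u}}\Big\{\frac{e^{su}-1}u+\ell(u)\Big\}\ge\frac{s\,e^{-ru}}{6u}>0,\qquad u>0 .
\label{eq:levy}
\end{equation}
Also $g(u)=O(1/u)$ at zero and $g(u)\sim e^{-mu}/u$ at infinity.
Hence there is an infinitely divisible random variable $S\ge0$ with
\begin{equation}
E[e^{-zS}]=\exp\Big\{-\int_0^\infty(1-e^{-zu})g(u)\,du\Big\},\qquad z\ge0 .
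\label{eq:S}
\end{equation}
Let $\Lambda^*$ be the law of $\beta e^{-S}$.

The estimator itself can be described without complex variables.
Given $C>0$, solve (\ref{eq:rec}) successively for $\rho_0(C),\rho_1(C),\dots$, always taking the nonnegative square root.
Call $C$ \emph{feasible} if a negative value of $\rho_z^2$ is never met.

\begin{thm}
\label{thm:large}
Assume $r>m$.
There is a smallest feasible constant $V$.
Let $\hat{\p}^{\rm M}$ be the estimator (\ref{eq:class}) with $\rho_z=\rho_z(V)$.
\begin{enumerate}
\item[(i)] $0<\rho_z(V)<1$ for all $z$, and $\rho_z(V)\to1-\sqrt V$ as $z\to\infty$.
\item[(ii)] For every $n=1,\dots,N$, the estimator $\hat{\p}^{\rm M}$ has constant risk $nV$, is admissible, and is the only minimax estimator under $L_n$.
\item[(iii)] It is Bayes with respect to the proper prior $\Pi_{\Lambda^*}$, which is least favorable, and is the only such prior when $n=N$.
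The measure $\Lambda^*$ is absolutely continuous, with support $[0,1-\sqrt V]$.
\end{enumerate}
\end{thm}

\noindent
Thus, as $r$ passes $m$, the prior law of $p_{\cdot,\nu}$ changes from a point mass to a density on a whole interval.
In neither case does it reach $p_{0,\nu}=0$.
So for $n=N$ no Dirichlet prior, and no mixture of Dirichlet priors, is least favorable.

\subsection{The minimax risk}
\label{subsec:value}
The constant $V$ lies between two elementary bounds, which both tend to $1/4$ as $r\downarrow m$.

\begin{thm}
\label{thm:value}
For $r>m$,
\begin{equation}
\frac mr\Big(1+\sqrt{\frac{m+1}{r+1}}\Big)^{-2}<V<\frac mr\Big(1+\sqrt{\frac mr}\Big)^{-2}.
\label{eq:bounds}
\end{equation}
The lower bound is sharp to second order: for fixed $m$, as $r\to\infty$,
\[
V=\frac mr\Big\{1-2\sqrt{\frac{m+1}r}+o(r^{-1/2})\Big\}.
\]
\end{thm}

\begin{remark}
\label{rem:bisect}
The value of $V$ can be found by bisection, starting from (\ref{eq:bounds}).
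The proof of Theorem \ref{thm:large} shows that $C<V$ if and only if the recursion breaks down, and that $C>V$ if and only if $\rho_z(C)>1$ for some $z$.
Either event is detected after finitely many steps.
\end{remark}

\section{Comparison with the UMVU Estimator}
\label{sec:comp}
In contrast to the Poisson case, minimaxity and improvement on the unbiased estimator are incompatible.

\begin{cor}
\label{cor:U}
Let $r>0$, $m\in\mathbb N$ and $1\le n\le N$.
\begin{enumerate}
\item[(i)] The supremum of the risk of $\hat{\p}^{\rm U}$ under $L_n$ is $nm/r$.
\item[(ii)] Neither $\hat{\p}^{\rm U}$ nor any estimator dominating it is minimax.
\item[(iii)] An estimator is not minimax if, for some $\nu\le n$, its $\nu$th column is not a function of $\X_\nu$ alone.
\end{enumerate}
\end{cor}

Table \ref{tab} gives the maximum risks per population for the three pairs $(r,m)$ in the simulation study of Hamura and Kubokawa (2020), and for the two examples of Section \ref{sec:small}.
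The intervals are those of (\ref{eq:bounds}), rounded outward.
In each case, the maximum risk of the UMVU estimator is more than $2.9$ times the minimax risk.

\begin{table}[ht]
\caption{Maximum risk per population of the UMVU and minimax estimators.}
\label{tab}
\begin{center}
\begin{tabular}{cccccc}
$(r,m)$ & $(8,7)$ & $(4,3)$ & $(2,1)$ & $(m,m)$ & $(1,2)$\\
\hline
$\hat{\p}^{\rm U}$ & $0.875$ & $0.75$ & $0.5$ & $1$ & $2$\\
$\hat{\p}^{\rm M}$ & $(0.231,\,0.234)$ & $(0.208,\,0.216)$ & $(0.151,\,0.172)$ & $1/4$ & $1/e$
\end{tabular}
\end{center}
\end{table}

\section{Appendix}
When only one column is involved, we drop the index $\nu$ and write $Z=X_\cdot$ and $t=p_\cdot$.
We let $\bm e_i$ be the $i$th unit vector and $\bm e_{i,\nu}$ the corresponding $m\times N$ unit matrix.
For real $c$, we put $c_+=\max\{c,0\}$.

\pf{Lemma \ref{lem:risk}}
We use the identity of Hudson (1978), which follows from (\ref{eq:NM}) by shifting $x_i$.
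If $h$ is bounded and vanishes when $x_i=0$, then
\[
E[h(\X)/p_i]=E\Big[\frac{r+Z}{X_i+1}h(\X+\bm e_i)\Big].
\]
Applied to $(\hat p_i^{(\rho)})^2$ and to $\hat p_i^{(\rho)}$, it gives
\[
\sum_iE[(\hat p_i^{(\rho)})^2/p_i]=E_t[U_Z\rho_Z^2],\qquad
E_t\Big[\frac{Z\rho_{Z-1}}{Z+r-1}\Big]=\sum_iE[\hat p_i^{(\rho)}]=tE_t[\rho_Z].
\]
The second formula with $\rho\equiv1$ reads $t=E_t[Z/(Z+r-1)]$.
Expanding the square in the loss yields both forms of (\ref{eq:risk}).
\eop

\pf{Lemma \ref{lem:crit}}
Let $\mathcal D$ be the class of estimators $\bm d$ such that $d_{i,\nu}(\x)=0$ whenever $x_{i,\nu}=0$ and $\nu\le n$.
If $x_{i,\nu}=0$, then $P(\X=\x)$ has a positive limit as $p_{i,\nu}\to0$ with the other entries of $\p$ fixed.
So every estimator with bounded risk belongs to $\mathcal D$.

Under $\Pi_\Lambda$, every $\x$ has positive marginal probability, and the columns of $\p$ are independent a posteriori.
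For a column with counts $x_i$ and total $z$, the posterior law of $t$ is proportional to $t^z\Lambda(dt)$, and $\w$ is independent of $t$ and Dirichlet with parameters $x_i+1$.
(For $m=1$, $\w=1$.)
If $x_i\ge1$, then by (\ref{eq:moment}),
\[
E[1/p_i\mid\x]=\frac1{U_{z-1}\rho_{z-1}}\,\frac{z+m-1}{x_i}=\frac{z+r-1}{\rho_{z-1}x_i}.
\]
The posterior loss $d^2E[1/p_i\mid\x]-2d+E[p_i\mid\x]$ is therefore minimized only at $d=\hat p_i^{(\rho)}$.
Hence $\hat{\p}^{(\rho)}$ is the unique minimizer of the Bayes risk over $\mathcal D$.
Its Bayes risk and its maximum risk both equal $nV$.
Any other member of $\mathcal D$ has a larger Bayes risk, and so a larger maximum risk.
This proves (i).

Under the assumption of (ii), $E[1/p_i\mid\x]=\infty$ when $x_i=0$.
The Bayes action is then $0$, and (ii) follows.

For (iii), let $\Pi$ be least favorable.
Its minimal Bayes risk is at least that of any other prior, and these values have supremum $NV$.
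Indeed, mixing $\Pi_\Lambda$ with a small multiple of the uniform prior forces the Bayes estimator into $\mathcal D$.
As the risk of $\hat{\p}^{(\rho)}$ is at most $NV$, this estimator is Bayes with respect to $\Pi$.
Put
\[
M_\Pi(\x)=\int\prod_\nu\Big(p_{0,\nu}^{\,r}\prod_ip_{i,\nu}^{\,x_{i,\nu}}\Big)\Pi(d\p).
\]
Minimizing the posterior loss at $\x+\bm e_{i,\nu}$ gives $\hat p^{(\rho)}_{i,\nu}(\x+\bm e_{i,\nu})=M_\Pi(\x+\bm e_{i,\nu})/M_\Pi(\x)$.
The same holds for $\Pi_\Lambda$, so $M_\Pi$ is a constant multiple of $M_{\Pi_\Lambda}$.
A finite measure on a bounded set is determined by its moments, and hence $\Pi=\Pi_\Lambda$.
\eop

\pf{Theorem \ref{thm:small}}
Euler's transformation of the hypergeometric function gives
\[
E_t[1/U_Z]=\frac rm(1-t)^r\,{}_2F_1(r+1,m;m+1;t)=\frac rm\,{}_2F_1(m-r,1;m+1;t)=W(t).
\]
In particular, $W(t)\to1$ as $t\to1$.
Since $r\le m$, the coefficients in (\ref{eq:W}) are nonnegative.
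Thus $2tW(t)+t^2W'(t)$ increases strictly from $0$ to a limit of at least $2$, and $q$ is well defined.

We have $\hat{\p}^{\rm M}=\hat{\p}^{(\rho)}$ with $\rho_z=q/U_z$, and (\ref{eq:moment}) holds for the point mass at $q$.
By Lemma \ref{lem:risk},
\begin{align}
R_\rho(t)&=t+q(q-2t)W(t),\label{eq:Rsmall}\\
R_\rho'(t)&=1-2qW(t)+q(q-2t)W'(t),\nonumber\\
R_\rho''(t)&=-4qW'(t)+q(q-2t)W''(t).\nonumber
\end{align}
On $[q/2,1)$, the function $R_\rho$ is concave and $R_\rho'(q)=0$.
On $(0,q/2]$, we have $R_\rho'(t)\ge1-2qW(q)=q^2W'(q)\ge0$.
So $R_\rho\le R_\rho(q)=V$ everywhere, and Lemma \ref{lem:crit} applies.
If $r<m$, then $W'(q)>0$ and $R_\rho$ is not constant.
If $r=m$, then $R_\rho\equiv1/4$.
\eop

\bigskip
In the next two proofs, $r>m\ge1$, and we use the notation
\[
U(\ze)=\frac{\ze-s}\ze,\qquad\omega(\ze)=\frac{\ze-1}{\ze-r},\qquad\gamma(y)=\frac{y^2}{(1+y^2)\{(r-1)^2+y^2\}} .
\]
From $1/\gamma(y)=y^2+1+(r-1)^2+(r-1)^2/y^2$ and an elementary integral,
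\begin{equation}
\gamma(y)\{y^2+1+(r-1)^2\}\le1,\qquad\gamma(y)\le\frac1{r^2},\qquad\int_{-\infty}^\infty\gamma(y)\,dy=\frac\pi r .
\label{eq:gamma}
\end{equation}
On the line $\ze=1+iy$, we have
\begin{equation}
\re\omega=|\omega|^2,\qquad|\omega/\ze|^2=\gamma(y),\qquad|\omega U|^2=\gamma(y)\{y^2+(s-1)^2\}\le1,
\label{eq:line}
\end{equation}
where the inequality holds because $|s-1|\le\max\{1,r-1\}$.

\pf{Proposition \ref{prp:rho}}
Let $\mathcal S$ be the set of holomorphic functions on $\re\ze>0$ that are real on the real axis and bounded by one in modulus.
It is convex, and by Montel's theorem it is compact for locally uniform convergence.
For $f\in\mathcal S$, put $C_f=\mu f(r)^2\in[0,1)$ and define $\mathcal Tf$ by
\[
2(\mathcal Tf)(\ze-1)=1-C_f\,\omega(\ze)+\omega(\ze)U(\ze)f(\ze)^2,\qquad\re\ze>0 .
\]
The singularity at $\ze=r$ is removable.
So $\mathcal Tf$ is holomorphic on $\re\ze>-1$, real on the real axis, and bounded on $\re\ze\ge0$.

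On $\re\ze=1$, (\ref{eq:line}) gives $|1-C_f\omega|^2=1-C_f(2-C_f)|\omega|^2\le1$ and $|\omega Uf^2|\le1$.
Thus $|\mathcal Tf|\le1$ on the imaginary axis.
By the Phragm\'en--Lindel\"of principle, $\mathcal T$ maps $\mathcal S$ into itself.
If $f_j\to f$ in $\mathcal S$, then $\mathcal Tf_j\to\mathcal Tf$ at every point other than $r-1$, and hence locally uniformly by compactness.
The Schauder--Tychonoff theorem now provides a fixed point $\rho$, which is the required solution.

\medskip\noindent\emph{Part (i).}
Let $\tau=2\rho-1$, $f(\ze)=\tau(\ze)/\ze$ and $F=U\rho^2$.
Equation (\ref{eq:fun}) says that $f(\ze-1)=\{F(\ze)-F(r)\}/(\ze-r)$.
Hence $f$ is holomorphic and $O(1/(1+|\ze|))$ on $\re\ze\ge-1/2$.
Put $\Phi=f(2+\tau)/4$, so that $F=U/4+(\ze-s)\Phi$.
Then
\begin{equation}
f(\ze-1)=\frac s{4r\ze}+\Psi(\ze),\qquad\Psi(\ze)=\frac{(\ze-s)\Phi(\ze)-m\Phi(r)}{\ze-r}.
\label{eq:split}
\end{equation}
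We use the norm $\|f\|^2=(2\pi)^{-1}\int|f(r/2+iy)|^2dy$, for which $\|1/\ze\|=\|1/(\ze-r)\|=r^{-1/2}$.

On the line $\re\ze=r/2$, the complex conjugate of $1/(\ze-r)$ is $-1/\ze$.
So $\Psi$ is orthogonal to $1/(\ze-r)$ by Cauchy's theorem.
On the same line, $|\ze-s|\le|\ze-r|$ and $|2+\tau|=|1+2\rho|\le3$.
Therefore
\[
\|\Psi\|\le\Big\|\frac{\ze-s}{\ze-r}\Phi\Big\|\le\frac34\|f\| .
\]
By the Paley--Wiener theorem, the $L^2$ norm of $f$ on vertical lines does not increase as the line moves to the right.
Thus $\|f\|\le\|f(\cdot-1)\|$, and (\ref{eq:split}) gives $\|f\|\le(s/r)r^{-1/2}$.
Cauchy's formula and the Cauchy--Schwarz inequality give $|f(r)|\le r^{-1/2}\|f\|$.
It follows that $|\tau(r)|\le s/r<1$, and so $\rho(r)>0$.

\medskip\noindent\emph{Part (ii).}
Let $\delta=\rho-\beta$.
Since $2\beta-1=\beta^2-C$, equation (\ref{eq:fun}) gives
\[
\delta(\ze)=\tfrac12\{\rho(\ze+1)+\beta\}\,\delta(\ze+1)+O(|\ze|^{-1}),\qquad\re\ze\ge0 .
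\]
The coefficient of $\delta(\ze+1)$ has modulus at most $1-b/2$, and $|\ze+1|\ge|\ze|$.
Taking suprema over $\{\re\ze\ge0,\,|\ze|\ge R\}$ shows that $\delta(\ze)=O(|\ze|^{-1})$.
Expanding (\ref{eq:fun}) one order further, we get
\[
\delta(\ze)=\beta\,\delta(\ze+1)-b\kappa/\ze+O(|\ze|^{-2}).
\]
So $\delta_1=\delta+\kappa/\ze$ satisfies $\delta_1(\ze)=\beta\delta_1(\ze+1)+O(|\ze|^{-2})$, and the same argument gives $\delta_1=O(|\ze|^{-2})$.

\medskip\noindent\emph{Part (iii).}
The real numbers $\rho_z=\rho(r+z)$ tend to $\beta$ and satisfy (\ref{eq:rec}).
Since $U_z-\mu=(1-\mu)z/(z+r)$, the recursion can be written as
\begin{equation}
U_z(\rho_z^2-\rho_0^2)=z\Big\{\frac{2\rho_{z-1}-1}{z+r-1}-\frac{(1-\mu)\rho_0^2}{z+r}\Big\},\qquad z\ge1 .
\label{eq:diff}
\end{equation}
Since $\beta=1-\sqrt\mu\,\rho_0$ and $0<\rho_0\le1$, we also have
\begin{equation}
\rho_0\ge\beta\quad\Longleftrightarrow\quad2\rho_0-1\ge(1-\mu)\rho_0^2 .
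\label{eq:equiv}
\end{equation}

Suppose first that $2\rho_0-1\le(1-\mu)\rho_0^2\,r/(r+1)$.
Then (\ref{eq:diff}) gives $\rho_z\le\rho_0$ for all $z$ by induction.
Hence $\beta\le\rho_0$, which contradicts (\ref{eq:equiv}).
So $2\rho_0-1>s\rho_0^2/(r+1)$, that is, $(1/\rho_0-1)^2<(m+1)/(r+1)$.
This is the lower bound.

Suppose next that $\rho_0\ge\beta$.
Cauchy's estimate gives $|\rho'(\ze)|\le1/\ze<1$ for real $\ze\ge r$, so that $|\rho_z-\rho_{z-1}|<1$.
If $\rho_{z-1}\ge\rho_0$, then $|\rho_z|\ge\rho_0>1/2$ by (\ref{eq:diff}) and (\ref{eq:equiv}), while $\rho_z>-1/2$.
By induction, $\rho_z\ge\rho_0$ for all $z$.
In view of (ii), this forces $\rho_0=\beta$ and $\kappa\le0$.
But $\rho_0=\beta$ implies $1-2b=\beta^2-b^2=s\beta^2/r$, and then $2b\kappa=s\beta^2/r>0$.
This contradiction proves the upper bound.
\eop

\pf{Proposition \ref{prp:ell}}
Let $\tau=2\rho-1$, and let $a=1-2b=\beta^2-b^2$ be its limit at infinity.
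If $|\tau|\le a$ held on the imaginary axis, then $\ell(|u|)$ would be positive definite, and so bounded by $\ell(0)$.
We show that the excess
\[
\varepsilon(\ze)=(|\tau(\ze)|-a)_+
\]
is small enough for a version of this argument to work.

\medskip\noindent\emph{Step 1: the constants.}
By Proposition \ref{prp:rho}(iii), $0<b<1/2$ and $b^2<\mu\beta^2$, so that $a>s\beta^2/r$.
Put
\[
k=\frac b\beta\in(0,1),\qquad\lambda=\frac{s\beta^2}a\in(0,r),\qquad v=\min\Big\{k^2,\frac1r\Big\},\qquad D=\Big(k^3-\frac1{r^2}\Big)_+ .
\]
We have $2b\kappa=s\beta^2-(r-1)a\le s\beta^2/r$, and also $2b\kappa=sb^2-(m-1)a\le s\beta^2k^2$.
Hence
\begin{equation}
\frac\kappa\beta\le\frac{sv}{2k}.
\label{eq:kappa}
\end{equation}

\medskip\noindent\emph{Step 2: an inequality for the excess.}
Let
\[
\alpha_1=\tfrac14-b^2=\tfrac14a(1+2b),\qquad\alpha_2=\beta^2-\tfrac14=\tfrac14a(1+2\beta)=\tfrac14a(2+a),
\]
so that $\alpha_1+\alpha_2=a$.
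Equation (\ref{eq:fun}) becomes
\[
\tau(\ze-1)=\frac{\omega(\ze)}\ze\Big(\alpha_1\ze-\frac s4\Big)+\omega(\ze)U(\ze)\,\frac{\tau(\ze)\{2+\tau(\ze)\}}4 .
\]
Suppose that $\theta>0$ satisfies
\begin{equation}
\tfrac14|\tau|\,|2+\tau|\le\alpha_2+\theta\varepsilon\qquad\text{on }\re\ze\ge0 .
\label{eq:theta}
\end{equation}
Then, for $\ze=1+iy$, (\ref{eq:line}) gives
\[
|\tau(iy)|\le A(y)+\theta\varepsilon(1+iy),\qquad
A(y)=\sqrt{\gamma(y)}\,\Big\{\alpha_1\Big|\ze-\frac s{4\alpha_1}\Big|+\alpha_2|\ze-s|\Big\}.
\]

To bound $A$, consider the distribution with masses $\alpha_1/a$ and $\alpha_2/a$ at the points $s/(4\alpha_1)$ and $s$.
Its mean is $\lambda$, and its variance is
\[
\frac{\alpha_1\alpha_2}{a^2}\Big(\frac{sb^2}{\alpha_1}\Big)^2=\frac{1+2\beta}{1+2b}\,k^4\lambda^2\le k^3\lambda^2 .
\]
By the Cauchy--Schwarz inequality and (\ref{eq:gamma}),
\[
A(y)^2/a^2\le\gamma(y)\{y^2+(\lambda-1)^2+k^3\lambda^2\}\le1+\gamma(y)Q(\lambda),
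\]
where $Q(x)=(x-1)^2+k^3x^2-1-(r-1)^2$.
The function $Q$ is convex, with $Q(0)<0$ and $Q(r)\le r^2D$.
Thus $Q(\lambda)\le\lambda rD$.
Using $\sqrt{1+x}\le1+x/2$, we conclude that (\ref{eq:theta}) implies
\begin{equation}
\varepsilon(iy)\le\tfrac12a\lambda rD\,\gamma(y)+\theta\,\varepsilon(1+iy),\qquad y\in\mathbb R .
\label{eq:excess}
\end{equation}

\medskip\noindent\emph{Step 3: a uniform bound.}
We have $|\tau|\le a+\varepsilon$ and $|2+\tau|\le\min\{3,\,2+a+\varepsilon\}$.
So $|\tau||2+\tau|\le a(2+a+\varepsilon)+3\varepsilon$, and (\ref{eq:theta}) holds with $\theta=(3+a)/4=1-b/2$.

By the Phragm\'en--Lindel\"of principle, the supremum $\varepsilon^*$ of $\varepsilon$ on $\re\ze\ge0$ equals its supremum on the imaginary axis.
From (\ref{eq:excess}) and (\ref{eq:gamma}) we get $\varepsilon^*\le aD/2+(1-b/2)\varepsilon^*$.
Since $a=\beta^2(1-k^2)$ and $x(1-x^2)\le1/2$ on $[0,1]$,
\[
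\varepsilon^*\le ak^3/b=bk(1-k^2)\le b/2 .
\]
Hence $|\tau|\le1-3b/2$ on $\re\ze\ge0$, which proves the first assertion.

\medskip\noindent\emph{Step 4: an integral bound.}
We also have $|\tau||2+\tau|\le a(2+a)+(2+2a+\varepsilon)\varepsilon$.
By Step 3, (\ref{eq:theta}) therefore holds with the smaller constant $\theta=1-7b/8$.

Let $I=\int_{-\infty}^\infty\varepsilon(iy)\,dy$.
Proposition \ref{prp:rho}(ii) gives $|\tau(iy)|=a+O(y^{-2})$, because $a>0$ and $\kappa$ is real.
So $I$ is finite.
The function $\varepsilon$ is subharmonic, bounded, and continuous up to the imaginary axis.
It is thus dominated by the Poisson integral of its boundary values, which gives $\int\varepsilon(1+iy)\,dy\le I$.
Integrating (\ref{eq:excess}) and using $a\lambda=s\beta^2$, we obtain
\begin{equation}
I\le\frac8{7b}\cdot\frac{\pi s\beta^2D}2 .
\label{eq:I}
\end{equation}

\medskip\noindent\emph{Step 5: Fourier inversion.}
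By Step 3, $\re\rho\ge3b/4$ on $\re\ze\ge0$.
So $h=\log(\beta/\rho)$, with the principal branch, is holomorphic and bounded there.
By Proposition \ref{prp:rho}(ii),
\[
h_1(\ze)=h(\ze)-\frac\kappa{\beta(\ze+1)}=O\big((1+|\ze|)^{-2}\big).
\]
The function $\ell_1(u)=(2\pi)^{-1}\int h_1(iy)e^{iuy}dy$ is real, bounded and continuous.
By Cauchy's theorem and formula, it vanishes for $u\le0$ and has Laplace transform $h_1$.
Hence $\ell(u)=\ell_1(u)+(\kappa/\beta)e^{-u}$ has Laplace transform $h$, and $\ell(0)=\kappa/\beta$.

For $u\ge0$, we have $\ell_1(u)=\ell_1(u)+\ell_1(-u)$ and $e^{-u}=\pi^{-1}\int\cos(uy)(1+y^2)^{-1}dy$.
Therefore
\[
\ell(u)=\frac1\pi\int_{-\infty}^\infty\re h(iy)\cos(uy)\,dy ,
\]
and it follows that
\[
|\ell(u)|\le\frac1\pi\int|\re h(iy)|\,dy=\ell(0)+\frac2\pi\int\Big(\log\frac{|\rho(iy)|}\beta\Big)_+dy .
\]
Since $|\rho|\le(1+|\tau|)/2\le\beta+\varepsilon/2$, the last integral is at most $I/(2\beta)$.
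By (\ref{eq:kappa}) and (\ref{eq:I}),
\[
|\ell(u)|\le\frac s{2k}\Big(v+\frac87D\Big).
\]
If $D=0$, the expression in parentheses is at most $k$.
If $D>0$, then $D\le k^3-v^2$, and the expression is at most
\[
v(1-v)+\tfrac87k^3\le\tfrac12\sqrt v+\tfrac87k\le\tfrac{23}{14}k .
\]
In both cases, $|\ell(u)|\le23s/28<5s/6$.
\eop

\pf{Theorem \ref{thm:large}}
Let $\rho_z=\rho(r+z)$, and put $V=b^2$ for the moment.
By Proposition \ref{prp:ell}, $0<\rho_z<1$.
So $V$ is feasible and $\rho_z(V)=\rho_z\to\beta=1-\sqrt V$.

By induction, $\rho_z(C)$ is nondecreasing in $C$ wherever it is defined.
Suppose that some $C<V$ were feasible.
Then $L=\limsup_z\rho_z(C)\le1-\sqrt V$.
Taking upper limits in (\ref{eq:rec}) gives $(1-L)^2=C<V$, which is impossible.
Thus $V$ is the smallest feasible constant, and (i) holds.
If $C>V$, then $C$ is feasible and $L'=\liminf_z\rho_z(C)\ge1-\sqrt V$.
Either $L'=\infty$ or $(1-L')^2=C$, and so $L'>1$.
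This justifies Remark \ref{rem:bisect}.

We now verify (\ref{eq:moment}).
For real $\ze>s$, Frullani's integral gives
\[
\log\frac\ze{\ze-s}=\int_0^\infty e^{-\ze u}\,\frac{e^{su}-1}u\,du .
\]
Taking $\ze=r+j$ and using Proposition \ref{prp:ell} and (\ref{eq:levy}), we get
\[
\log\frac\beta{U_j\rho_j}=\int_0^\infty e^{-ju}(1-e^{-u})g(u)\,du .
\]
Summation over $j=0,\dots,z-1$ and (\ref{eq:S}) yield
\[
\prod_{j=0}^{z-1}U_j\rho_j=\beta^zE[e^{-zS}]=\int t^z\,\Lambda^*(dt).
\]
Since $R_\rho\equiv V$, Lemma \ref{lem:crit}(i) proves (ii).

For (iii), we use three facts about a nonnegative infinitely divisible variable $S$ without drift, from Theorems 27.7, 24.10 and 25.3 of Sato (1999).
\begin{itemize}
\item If its L\'evy measure is absolutely continuous and infinite, then $S$ has a density.
\item If $0$ belongs to the support of its L\'evy measure, then $S$ has support $[0,\infty)$.
\item $E[e^S]<\infty$ if and only if $e^u$ is integrable over $(1,\infty)$ with respect to its L\'evy measure.
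\end{itemize}
By (\ref{eq:levy}), the first two facts give the stated properties of $\Lambda^*$.
When $m=1$, we have $e^ug(u)\sim1/u$ at infinity, so that $\int t^{-1}\Lambda^*(dt)=\infty$ by the third.
Parts (ii) and (iii) of Lemma \ref{lem:crit} now apply for every $m$.
\eop

\pf{Theorem \ref{thm:value}}
We have $V=\mu\rho_0^2$, and $\rho_0<\beta$ is equivalent to $\rho_0<1/(1+\sqrt\mu)$.
So (\ref{eq:bounds}) follows from Proposition \ref{prp:rho}(iii).
These bounds also show that $\phi=1-\rho_0$ satisfies $\sqrt\mu/2<\phi<\sqrt{(m+1)/r}$.
For the expansion, it remains to prove that $\liminf_{r\to\infty}r\phi^2\ge m+1$.

Let $\Delta_z=\rho_z-\rho_0$.
Multiplying (\ref{eq:diff}) by $z+r$ gives
\[
(z+m)(\rho_z+\rho_0)\Delta_z=z\Big\{\frac{2(z+r)}{z+r-1}\Delta_{z-1}+\eta_z\Big\},\qquad
\eta_z=\mu\rho_0^2-\phi^2+\frac{2\rho_0-1}{z+r-1}.
\]
Here $\eta_z$ is decreasing in $z$, and $0<\rho_z+\rho_0\le2-\phi$.
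Let $J=\lceil r^{3/4}\rceil$, and suppose that $\eta_J\ge r^{-2}$.
Then
\[
\Delta_1\ge\frac1{2(m+1)r^2},\qquad\Delta_z\ge\frac z{z+m}\,\frac{\Delta_{z-1}}{1-\phi/2}\quad(2\le z\le J).
\]
Consequently,
\[
1\ge\Delta_J\ge\frac1{2r^2}\binom{J+m}m^{-1}e^{(J-1)\phi/2}.
\]
This is impossible for large $r$, since $J\phi\ge r^{1/4}/2$.
So $\eta_J<r^{-2}$ for large $r$.
As $\rho_0\to1$, this gives $\phi^2\ge\{m+1+o(1)\}/r$.
\eop

\pf{Corollary \ref{cor:U}}
Lemma \ref{lem:risk} with $\rho\equiv1$ shows that the risk of $\hat{\p}^{\rm U}$ per population is
\[
E_t\Big[\frac{Z+m}{Z+r}-\frac Z{Z+r-1}\Big]\le E_t\Big[\frac m{Z+r}\Big]\le\frac mr .
\]
It tends to $m/r$ as $t\to0$, which proves (i), and it tends to $0$ as $t\to1$.
As $t\to1$, the risk of $\hat{\p}^{\rm M}$ per population tends to $(1-q)^2>0$ if $r\le m$, by (\ref{eq:Rsmall}), and it equals $V>0$ if $r>m$.
So the risk of $\hat{\p}^{\rm M}$ exceeds that of $\hat{\p}^{\rm U}$ somewhere.
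Since $\hat{\p}^{\rm M}$ is the only minimax estimator and its $\nu$th column depends only on $\X_\nu$, (ii) and (iii) follow.
\eop

\end{document}
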